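# Ansatz-independent coresets have a limited advantage over random sampling in quantum machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset selection replaces the training set of a quantum neural network (QNN) or a quantum kernel by a few weighted examples, chosen without reference to the trainable ansatz. We bound how much any such selection can save over uniform random sampling, on every training set. Suppose that $N_c$ weighted points preserve the squared loss within $\Delta$ for every ansatz and every observable of norm at most one. Then random samples preserve it within $\sqrt\Delta$, up to a logarithmic factor. At fixed accuracy, $O(N_c)$ samples suffice for a fixed feature map, and $O(nN_c)$ suffice for QNNs that upload $n$ bounded features by Pauli rotations of bounded total weight. For $d$ uploads of a reversible $q$-qubit encoding, $O(d^2(q+\log N_c)N_c)$ suffice. We construct training sets on which the factor $n$ is necessary, and others on which $qd^2$ is necessary up to a logarithm. The limit is not a consequence of smoothness: for classical models that obey the same first- and second-derivative bounds, a coreset can save a factor exponential in $n$.

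## 1 Introduction

Quantum neural networks with data re-uploading [2] and quantum kernels [3] are the standard models of quantum machine learning (QML) on classical data. Both are expensive to train, because each example requires its own circuit executions. The number of examples is therefore a resource worth minimizing.

Huang, Wang, Du and Yuan [1] proposed to train on a coreset obtained from the $k$-center problem. They bounded the resulting loss of accuracy through the covering radius and a Lipschitz constant of the model. Their selection never inspects the trainable gates, and their Lipschitz constant does not depend on those gates, so one coreset serves every ansatz. They compared their bound with a bound for random sampling. In their simulations the coreset won on two tasks and tied on the third.

A comparison of two upper bounds cannot reveal the true advantage. It also leaves open whether a better rule than $k$-center could gain much more. Worst-case lower bounds do not settle this, since selection is meant for data with favorable structure. This raises a question: on the most favorable training set, how many random examples is one optimally chosen example worth?

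In this work we answer the question for ansatz-independent coresets, allowing random sampling an error that is larger by a square root and a logarithm. The answer is a constant for quantum kernels. It is of order $n$ for QNNs with $n$ bounded Pauli-encoded features and bounded total encoding weight. For $d$ uploads of a general reversible $q$-qubit encoding, and coresets of at most $2^q$ points, it is $qd^2$ up to a logarithm.

The limits hold on every training set, even for synthetic coreset points and signed weights. For models that fit the random sample exactly, which is the regime considered in [1], the square root disappears. The factor $n$ is attained by an exact solution of the $k$-center problem.

## 2 Related works

Earlier results fall into two groups, one on the selection of data and one on generalization in QML.

**Data selection and random sampling.** The covering argument of [1] goes back to Sener and Savarese [4]. Sahin et al. [5] compare several selection rules for quantum models numerically. For the class of all Lipschitz functions, random samples can be compared with optimal centers through the Wasserstein distance [6, 7]. Related comparisons exist for clustering [8] and for approximation in reproducing kernel Hilbert spaces [9].

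A coreset for QNNs need not be close to the data in Wasserstein distance, and a trainable re-uploading circuit is not specified by one kernel. We know of no earlier bound on the error of random sampling for QNNs in terms of the best coreset for the same data.

**Generalization of QML models.** Known bounds depend on the number of trainable gates [10], on the number of Fourier frequencies [11], or on a Rényi mutual information of a fixed embedding [12]. The first quantity is unbounded in our setting, and the second is typically exponential in $n$. The third does not cover trainable unitaries placed before or between uploads. Our kernel result is an elementary low-rank argument in the spirit of [12], included for comparison. The main contribution is the treatment of trainable uploads.

The proofs borrow from quantum query complexity. We use the hybrid argument [13] and amplitude amplification with a random number of rounds [14]. We also use tests built from the span of the states belonging to a set of inputs, as in the algorithms that attain the adversary bound [15]. Our examples use GHZ probes [16] and a Kashin-type estimate [17].

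## 3 Preliminaries

We first define the errors to be compared, and then the models. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Risks and random sampling

Let $\mathcal S$ be a finite training set of pairs $(x,y)$ with $y\in[-1,1]$, repetitions allowed. For a hypothesis $f$ with values in $[-1,1]$, let $R_e(f)$ be the mean of $(f(x)-y)^2$ over $\mathcal S$. Let $R_r(f)$ be its mean over $N_r$ independent uniform draws from $\mathcal S$. For a class $\mathcal F$, put
$$
\Delta_r=\sup_{f\in\mathcal F}|R_e(f)-R_r(f)|,\qquad \Delta_r^0=\sup_{f\in\mathcal F}\big(R_e(f)-4R_r(f)\big).
$$
Every hypothesis with zero loss on the sample has $R_e(f)\le\Delta_r^0$.

None of our bounds depends on $|\mathcal S|$. The gap between $R_e$ and the population risk is common to all selection methods, so we leave it aside.

### 3.2 Coresets

**Definition 1 (Coreset).** A $\Delta$-coreset of size $N_c$ for $\mathcal F$ consists of $N_c$ labelled inputs $(c,y_c)$ and real weights $\gamma_c$ such that
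$$
|R_e(f)-R_c(f)|\le\Delta\quad\text{for all }f\in\mathcal F,\qquad\text{where } R_c(f)=\sum_c\gamma_c\,(f(c)-y_c)^2 .
$$
The points need not belong to $\mathcal S$. We always take $0<\Delta\le1$.

### 3.3 Quantum neural networks

A re-uploading QNN computes
$$
f(x)=\langle\psi(x)|M|\psi(x)\rangle,\qquad \psi(x)=W_dU_d(x)\cdots W_1U_1(x)W_0|0\rangle .
$$
The layers $U_l(x)$ act on an encoding register. The $W_l$ are arbitrary input-independent unitaries on that register and any number of ancillas. The observable $M$ is Hermitian with $\|M\|\le1$. We consider two classes.

**Bounded weight.** The class $\mathcal F_\sigma$ has inputs $x\in[-1,1]^n$ and any number of layers with trainable weights,
$$
U_l(x)=\exp\Big(-i\sum_{j=1}^n w^{(l)}_jx_jZ_j\Big),\qquad \sum_l\max_j|w_j^{(l)}|\le\sigma .
$$
Here $\sigma$ plays the role of $d\max|w|$, the only combination of depth and weights in the Lipschitz constant of [1].

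The loss is $8\sigma\sqrt n$-Lipschitz in $x$. Suppose that each example is assigned to a center with the same label within distance $\delta_c$. Weighted by the fractions assigned to them, these centers form a coreset with $\Delta\le8\sigma\sqrt n\,\delta_c$. Definition 1 thus includes covers of the kind used in [1].

**Bounded depth.** The class $\mathcal F_{U,d}$ has $d$ layers, all equal to a given $q$-qubit unitary $U_x$ with arbitrary dependence on $x$. We call the encoding *reversible* if, for all $x$,

- $U_x|0\rangle=|0\rangle$, and
- $VU_xV^\dagger$ equals $U_x^\dagger$ up to a phase, for one fixed unitary $V$.

The encoding $\bigotimes_je^{-ix_jZ}$ of [1] is reversible after a global phase is removed, with $V=X^{\otimes n}$. Any other encoding extends to the reversible one $U_x\oplus U_x^\dagger\oplus I\oplus I$ on two more qubits, with $|0\rangle$ placed in an identity block.

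### 3.4 Quantum kernels

For a fixed map $x\mapsto\phi(x)$ into unit vectors, let $\mathcal F_\phi$ consist of the functions $\langle\phi(x)|M|\phi(x)\rangle$ with $M$ Hermitian and $\|M\|\le1$. A kernel predictor $\sum_jw_j|\langle\phi(x_j)|\phi(x)\rangle|^2$ has this form after normalization.

## 4 Limits of coreset selection for QML models

We first treat QNNs of bounded weight. Expectations are taken over the random sample.

**Theorem 1 (Random sampling against any coreset, bounded weight).** Suppose that $\mathcal S$ has a $\Delta$-coreset of size $N_c$ for $\mathcal F_\sigma$. Put $J=\lceil\log_2(2+n\sigma/\sqrt\Delta)\rceil$ and $\eta=J\sqrt\Delta$. Then, for the same class and every $N_r$,
$$
\mathbb E\,\Delta_r=O\!\left(\eta+\sqrt{\frac{(1+n\eta^2)N_c}{N_r}}\right),\qquad
\mathbb E\,\Delta_r^0\le O\!\left(\eta^2+\sqrt{\frac{(1+n\eta^2)N_c}{N_r}}\right).
$$

The sampler does not need to know the coreset. Its existence alone makes $(n+\eta^{-2})N_c$ random examples accurate to $O(\eta)$.

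The theorem is also a lower bound for every selection rule. If $\mathbb E\,\Delta_r\ge\epsilon$ at sample size $N_r$, then each coreset with $\eta$ below a small constant multiple of $\epsilon$ has
$$
N_c=\Omega\!\left(\frac{N_r}{n+\epsilon^{-2}}\right). \tag{1}
$$

We next allow a general encoding.

**Theorem 2 (Random sampling against any coreset, bounded depth).** Let $U_x$ be a reversible $q$-qubit encoding. Suppose that $\mathcal S$ has a $\Delta$-coreset of size $N_c$ for $\mathcal F_{U,d}$. Put $J=\lceil\log_2(d+1)\rceil$, $\eta=J\sqrt\Delta$ and $\omega=d^2(q+\log N_c)N_c/N_r$. Then, for the same class,
$$
\mathbb E\,\Delta_r=O(\eta+\omega^{1/4}),\qquad \mathbb E\,\Delta_r^0\le O(\eta^2+\omega^{1/2}).
$$

**Theorem 3 (Random sampling against any coreset, quantum kernels).** If $\mathcal S$ has a $\Delta$-coreset of size $N_c$ for $\mathcal F_\phi$, then $\mathbb E\,\Delta_r=O\big(\Delta+\sqrt{N_c/N_r}\big)$ for that class.

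The reason for Theorem 3 is that an observable can test whether $\phi(x)$ lies in the span of the coreset states. Every coreset point passes this test, so most of the data must pass it too. The data therefore occupy about $N_c$ dimensions.

For a QNN this is not enough, since the span depends on the circuit and the circuit is chosen after the sample is seen. We use a stronger test, which also checks that an upload moves $\psi(x)$ as it moves the corresponding combination of coreset states. A minimax argument then gives coefficients $a_c(x)$, *common to all circuits*, such that $\sum_ca_c(x)\psi(c)$ approximately obeys the dynamics of $\psi(x)$.

Unitarity bounds the error at each input by the accumulated residual of these dynamics. For Pauli encodings, the residual lies in the span of the $(n+1)N_c$ functions $a_c(x)$ and $x_ja_c(x)$, which explains the factor $n$. The test itself consumes uploads, and fewer remain near the end of a circuit. This causes the logarithm $J$.

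## 5 Training sets that attain the limits

In this section we show that the factors in Theorems 1 and 2 are necessary. We write $c_0$ and $C_0$ for sufficiently small and sufficiently large absolute constants.

### 5.1 Pauli encodings

**Theorem 4 (A saving of order $n$).** Let $\sigma\ge\pi/2$ and $0<\Delta\le1$, and let $N_c=2^b$ with integer $1\le b\le n/2$. There is a binary classification set whose optimal $N_c$ centers, equally weighted, form a $\Delta$-coreset for $\mathcal F_\sigma$, and for which the following hold.

(a) If $N_r\le c_0\Delta nN_c$, then $\mathbb E\sup\{R_e(f):f\in\mathcal F_\sigma,\ R_r(f)=0\}\ge2$.

(b) For every $N_r$,
$$
\mathbb E\,\Delta_r=\Omega\Big(\min\Big\{1,\sqrt{(1+n\Delta)N_c/N_r}\Big\}\Big).
$$

Part (b) matches the sampling term of Theorem 1 up to the factor $J$, simultaneously in $n$, $\Delta$, $N_c$ and $N_r$. Hence (1) is sharp up to $J^2$.

The data consist of small clusters whose internal variation barely affects any circuit fixed in advance. A GHZ probe tuned to the sample amplifies that variation and memorizes the sample. The centers here solve the $k$-center problem exactly, and we make no claim about its greedy approximation.

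### 5.2 General encodings

**Theorem 5 (A saving of nearly $qd^2$).** Let $d\ge2$, $0<\Delta\le1$ and $q\ge C_0\log(d/\Delta)$, and let $N_c=2^b$ with integer $1\le b<q$. There are a reversible diagonal $q$-qubit encoding and a binary classification set that contains a $\Delta$-coreset of size $N_c$ for $\mathcal F_{U,d}$, such that
$$
\mathbb E\sup\{R_e(f):f\in\mathcal F_{U,d},\ R_r(f)=0\}\ge2
\qquad\text{whenever}\quad N_r\le\frac{c_0\,qd^2N_c}{\log(d/\Delta)} .
$$

### 5.3 Smooth classical models

Every $f\in\mathcal F_\sigma$ satisfies
$$
|f|\le1,\qquad|\partial_jf|\le2\sigma,\qquad|\partial_j^2f|\le4\sigma^2, \tag{2}
$$
because the product rule gives $\|\partial_j\psi\|\le\sigma$ and $\|\partial_j^2\psi\|\le\sigma^2$. Theorem 1 cannot be deduced from these bounds.

**Proposition 6 (An exponential saving).** The centers of Theorem 4 form a $\Delta$-coreset for all smooth functions satisfying (2). If $2\le N_r\le e^{c_0\Delta n}$, then with probability at least $1-N_r2^{-n/2}$ one of these functions has $R_r(f)=0$ and $R_e(f)\ge3$.

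## 6 Discussion

We have bounded the benefit of ansatz-independent selection on every training set. Within the stated loss of accuracy, the largest possible saving is set by the way the data enter the circuit. It is constant for a fixed feature map, linear in the number of features for Pauli uploads of bounded weight, and about $qd^2$ for general reversible uploads.

The hypothesis on the coreset must hold for all ansätze, while the conclusions apply to each ansatz separately. Our results therefore do not limit rules tailored to one architecture, such as the rule in [5]. Nor do they limit subsets that preserve only a minimizer.

We do not know whether the square root in the bound on $\Delta_r$, or the logarithm $J$, is necessary. The best factor for Pauli encodings of fixed weight and depth is also open. Theorem 2 applies to them, but Theorem 5 uses a different encoding.

## A Appendix

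We write $\mu h$ and $\hat\mu h$ for the means of $h$ over $\mathcal S$ and over the sample. For a vector-valued map, $\|\lambda\|_2^2=\mu\|\lambda(x)\|^2$. The index $c$ runs over the coreset inputs, and $\Omega$ is the finite set of inputs in $\mathcal S$ or in the coreset. With independent uniform signs $\varepsilon_i$, let
$$
\mathfrak R(\mathcal G)=\mathbb E\sup_{h\in\mathcal G}\frac1{N_r}\sum_i\varepsilon_ih(x_i,y_i).
$$

We use the following published results.

- **Symmetrization** [18]. For either sign, $\mathbb E\sup_{\mathcal G}\pm(\hat\mu-\mu)h\le2\mathfrak R(\mathcal G)$. For functions with values in $[0,4]$, this gives $\mathbb E\sup_{\mathcal G}|(\hat\mu-\mu)h|\le4\mathfrak R(\mathcal G)+O(N_r^{-1/2})$.
- **Contraction** [18]. Composition with $L$-Lipschitz maps, which may depend on the example, multiplies $\mathfrak R$ by at most $L$.
- **Minimax** [19]. Let $F(\Gamma,a)$ be continuous, linear in $\Gamma$ on a compact convex set, and convex in $a$ on a convex set. Then $\inf_a\sup_\Gamma F=\sup_\Gamma\inf_aF$.
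- **Matrix Chernoff** [20]. For $D\times D$ matrices $0\preceq Y_x\preceq LI$, we have $\mathbb E\|\hat\mu Y\|\le2\|\mu Y\|+L\log D/N_r$.
- **Khintchine** [21]. For real $\beta_i$, we have $\mathbb E|\sum_i\beta_i\varepsilon_i|\ge(\sum_i\beta_i^2/2)^{1/2}$.

**Lemma 1.** Suppose that a $\Delta$-coreset is given for one of the three classes. Let $g$ be a pointwise limit on $\Omega$ of members of that class with $0\preceq M\preceq I$. If $g$ vanishes on the coreset, then $\mu g\le2\Delta$.

*Proof.* The coreset inequality passes to pointwise limits, so it holds for $\pm1$ and $\pm(1-g)$. Moreover $R_c(\pm1)=R_c(\pm(1-g))$. Since $R_e(f)+R_e(-f)=2\mu f^2+2\mu y^2$, we obtain $2\mu[1-(1-g)^2]\le4\Delta$. Finally, $1-(1-g)^2\ge g$. ∎

**Lemma 2.** Let $\mathcal V$ be a space of complex functions on the inputs of $\mathcal S$. There is a random variable $\Lambda_{\mathcal V}\ge0$ with $\mathbb E\Lambda_{\mathcal V}\le\sqrt{\pi\dim\mathcal V/N_r}$ such that
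$$
\frac1{N_r}\sum_i\varepsilon_i\|\lambda(x_i)\|\le\Lambda_{\mathcal V}\|\lambda\|_2
$$
for every map $\lambda$, into any finite-dimensional Hilbert space, whose coordinates lie in $\mathcal V$.

*Proof.* The real and imaginary parts of the functions in $\mathcal V$ span a real space $\mathcal V'$ of dimension at most $2\dim\mathcal V$. Put
$$
\Lambda_{\mathcal V}=\sqrt{\pi/2}\ \sup\Big\{\frac1{N_r}\sum_i\varepsilon_i|h(x_i)|:\ h\in\mathcal V',\ \|h\|_2\le1\Big\}.
$$
Contraction removes the absolute value. Expanding in an orthonormal basis of $\mathcal V'$ and applying Cauchy–Schwarz then bounds $\mathbb E\Lambda_{\mathcal V}$ as claimed.

Regard the target space as real, and let $\gamma$ be a standard Gaussian vector in it. The function $h_\gamma=\langle\gamma,\lambda\rangle$ lies in $\mathcal V'$. It satisfies $\|\lambda(x)\|=\sqrt{\pi/2}\,\mathbb E_\gamma|h_\gamma(x)|$ and $\mathbb E_\gamma\|h_\gamma\|_2\le\|\lambda\|_2$. Averaging over $\gamma$ proves the inequality. ∎

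### A.1 Coefficients common to all circuits

We treat the two QNN classes together.

For bounded weight, put $A_x=\sum_jx_jZ_j$. A layer with $\max_j|w_j|\le t$ can be realized as evolution under $A_x$ for time $t$, with qubit $j$ flipped at times $(t+w_j)/2$ and $t$. The circuits are therefore evolutions under $A_x$ interrupted by input-independent unitaries. Their *cost* is the total evolution time.

For bounded depth, put $A_x=U_x$, let the cost be the number of layers, and write $\sigma=d$. Controlled-$U_x$ costs one layer, since we can swap $|0\rangle$ into the encoding register when the control is off. By reversibility, controlled-$U_x^\dagger$ also costs one layer, up to a global phase.

In both cases a circuit can be padded to a larger cost without changing its state, by using zero weights or by uploading onto $|0\rangle$. Two circuits of equal cost can be run in superposition at that cost, by controlling their input-independent unitaries on an ancilla.

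Write $\psi(x)=\sum_z|z\rangle\otimes\psi_z(x)$, where $z$ labels a basis of the encoding register. Let $\Gamma(\psi)$ be the Gram matrix of the ancilla vectors $\psi_z(x)$ for $x\in\Omega$. Let $\mathcal Q_s$ consist of the maps on $\Omega$ whose Gram matrix is a limit of Gram matrices of circuits of cost $s$. By the preceding paragraph, $\Gamma(\mathcal Q_s)$ is compact and convex.

A family of vectors is an isometric image of the columns of $\Gamma^{1/2}$, and $\Gamma^{1/2}$ is continuous in $\Gamma$. Hence circuits of cost $s$, followed by ancilla unitaries, prepare any $\psi\in\mathcal Q_s$ to arbitrary accuracy on $\Omega$. Lemma 1 therefore applies to tests that start from such a $\psi$ and have further cost at most $\sigma-s$.

**Lemma 3.** Assume the hypothesis of Theorem 1 or 2. Let $0<\delta\le\sigma$, with $\delta$ an integer in the case of bounded depth. There are functions $a_c(x)$ such that the operators
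$$
T\psi(x)=\sum_ca_c(x)\psi(c),\qquad L\psi(x)=\sum_ca_c(x)(A_x-A_c)\psi(c)
$$
satisfy
$$
\|\psi-T\psi\|_2^2+\delta^2\|L\psi\|_2^2=O(\Delta)\qquad\text{for every }\psi\in\mathcal Q_{\sigma-\delta}. \tag{3}
$$

*Proof.* The left side of (3) is linear in $\Gamma(\psi)$ and convex in $a$. By the minimax theorem, it suffices to find $a$ for each fixed $\psi$.

For a fixed $\psi$ we construct tests of total cost at most $\sigma$ whose acceptance probabilities $g_t$ vanish on the coreset. By Lemma 1, their average $\bar g$ has $\mu\bar g\le2\Delta$. It is then enough to find, for each $x$, coefficients with
$$
\|\psi(x)-T\psi(x)\|^2+\delta^2\|L\psi(x)\|^2=O(\bar g(x)). \tag{4}
$$

*Bounded weight.* Let $P$ project onto $\mathcal E=\operatorname{span}\{\psi(c)\}$. Let $Q$ project onto the orthogonal complement of
$$
\mathcal N=\Big\{\sum_ca_cA_c\psi(c):\ \sum_ca_c\psi(c)=0\Big\}.
$$
The rule $D\psi(c)=QA_c\psi(c)$ defines a linear map on $\mathcal E$, which we extend by zero on $\mathcal E^\perp$. Put $B_x=QA_xP-D$, so that $B_c\psi(c)=0$.

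Fix $\xi\in\mathcal E$, and let $a$ range over the solutions of $\sum_ca_c\psi(c)=\xi$. The vectors $\sum_ca_c(A_x-A_c)\psi(c)$ form a coset of $\mathcal N$, and $Q$ maps this coset to $B_x\xi$. The coset thus contains $B_x\xi$. So some choice of coefficients gives
$$
T\psi(x)=\xi,\qquad L\psi(x)=B_x\xi. \tag{5}
$$

Add a flag qubit, and define $\Pi=|0\rangle\langle0|\otimes P+|1\rangle\langle1|\otimes Q$ and
$$
K_x=\tfrac12X\otimes A_x+\tfrac12(2\Pi-I)(X\otimes A_x)(2\Pi-I)-|1\rangle\langle0|\otimes D-|0\rangle\langle1|\otimes D^\dagger .
$$
This Hamiltonian preserves the range of $\Pi$ and acts there as $|1\rangle\langle0|\otimes B_x+|0\rangle\langle1|\otimes B_x^\dagger$.

The operator $X\otimes A_x$ is conjugate to $I\otimes A_x$ by a fixed unitary, namely the one that flips all encoding qubits when the flag is $|-\rangle$. By the Lie–Trotter formula, $e^{-itK_x}$ is a limit of circuits of cost $t/2+t/2=t$.

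The test prepares $\psi(x)$ and records in a further qubit whether the state is outside $\mathcal E$. It then applies $e^{-itK_x}$, with the flag starting at $0$, and accepts if either qubit is $1$. Its acceptance probability is
$$
g_t(x)=\|(I-P)\psi(x)\|^2+\|\sin(t|B_x|)P\psi(x)\|^2,\qquad |B_x|=(B_x^\dagger B_x)^{1/2},
$$
which vanishes on the coreset. We average over $t\in[0,\delta]$ and use
$$
\frac1\delta\int_0^\delta\sin^2(ts)\,dt=\frac12-\frac{\sin2\delta s}{4\delta s}\ge\frac14\min\{1,\delta^2s^2\}.
$$
Let $\xi$ be the component of $P\psi(x)$ in the spectral subspace where $|B_x|\le1/\delta$. Then $\xi\in\mathcal E$ and $\|\psi(x)-\xi\|^2+\delta^2\|B_x\xi\|^2\le4\bar g(x)$. Together with (5), this proves (4).

*Bounded depth.* One more layer prepares $\Psi(x)=(\psi(x)\oplus U_x\psi(x))/\sqrt2$. This vector is fixed by the reflection
$$
S_x=\begin{pmatrix}0&U_x^\dagger\\U_x&0\end{pmatrix},
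$$
which costs two layers. Let $P$ project onto $\operatorname{span}\{\Psi(c)\}$, and put $\tau=\lceil\delta/2\rceil$.

For $t=0,\dots,\tau-1$, the test applies $(S_x(2P-I))^t$ to $\Psi(x)$ and accepts outside the range of $P$. It uses at most $2\tau-1\le\delta$ additional layers, and it never accepts a coreset input.

By Jordan's lemma, the space splits into orthogonal blocks of dimension at most two, each irreducible under $P$ and $S_x$. Let $\Psi_i$ be the components of $\Psi(x)$, and let $\theta_i\in[0,\pi/2]$ be their angles with the range of $P$. Then $g_t(x)=\sum_i\|\Psi_i\|^2\sin^2((2t+1)\theta_i)$. We have
$$
\frac1\tau\sum_{t<\tau}\sin^2((2t+1)\theta)=\frac12-\frac{\sin4\tau\theta}{4\tau\sin2\theta}\ge\frac14\min\{1,\tau^2\sin^2\theta\},
$$
where the identity is the one used in [14]. The inequality has three cases.

- For $\theta\le\pi/(4\tau)$, apply $\sin u\ge2u/\pi$ to each term.
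- For $\theta\ge\pi/2-\pi/(4\tau)$, we have $\sin4\tau\theta\le0$.
- In between, $\sin2\theta\ge1/\tau$.

Put $\xi=\sum_{i:\,\tau\sin\theta_i\le1}P\Psi_i$. Since $S_x\Psi_i=\Psi_i$, we have $\|(S_x-I)P\Psi_i\|\le2\sin\theta_i\|\Psi_i\|$. Consequently
$$
\|\Psi(x)-\xi\|^2\le4\bar g(x),\qquad\tau^2\|(S_x-I)\xi\|^2\le16\bar g(x).
$$
Write $\xi=\sum_ca_c(x)\Psi(c)$. Then $\|\psi(x)-T\psi(x)\|^2\le2\|\Psi(x)-\xi\|^2$ and $\|L\psi(x)\|=\|(S_x-I)\xi\|$. As $\delta\le2\tau$, this proves (4). ∎

### A.2 A pointwise approximation of every circuit

We divide a circuit into $J$ windows according to its remaining cost.

- For bounded weight, let $\delta_j=2^{-j}\sigma$ and $I_j=[\sigma-2\delta_j,\sigma-\delta_j]$.
- For bounded depth, let $\delta_j=2^{J-j}$, and let $I_j$ be the set of integers $s\ge0$ with $\delta_j\le d-s<2\delta_j$. Integrals over $I_j$ then mean sums.

Each $I_j$ has measure at most $\delta_j$. Let $a^j_c$, $T_j$ and $L_j$ be given by Lemma 3 with $\delta=\delta_j$. They depend on neither the circuit nor the sample.

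**Lemma 4.** Let $\psi$ be a circuit of cost $\sigma$, and let $\psi_s$ be its state after cost $s$. There is a map $\tilde\psi$ with coordinates in $\operatorname{span}\{a_c^J\}$ such that, at every input of $\mathcal S$, $\|\psi(x)-\tilde\psi(x)\|\le e_1(x)+e_2(x)$, where
$$
e_1(x)=\sqrt\Delta+\sum_{j=1}^J\|\lambda_j(x)\|,\qquad e_2(x)=\sum_{j=1}^J\int_{I_j}\|L_j\psi_s(x)\|\,ds .
$$
Here $\lambda_j$ has coordinates in $\operatorname{span}\{1,a_c^{j-1},a_c^j\}$, with $a_c^0=0$. Both $\|\lambda_j\|_2$ and $\int_{I_j}\|L_j\psi_s\|_2\,ds$ are $O(\sqrt\Delta)$.

*Proof.* Within window $j$, put $r_s=\psi_s-T_j\psi_s$. Input-independent unitaries commute with $T_j$, so they preserve $\|r_s(x)\|$. In the two models, the uploads give respectively
$$
i\partial_sr_s=A_xr_s+L_j\psi_s,\qquad r_{s+1}=W_{s+1}(U_xr_s+L_j\psi_s). \tag{6}
$$
By unitarity, $\|r_s(x)\|$ grows across the window by at most $\int_{I_j}\|L_j\psi_s(x)\|\,ds$. For $s\in I_j$ we have $\psi_s\in\mathcal Q_{\sigma-\delta_j}$, so (3) bounds $\int_{I_j}\|L_j\psi_s\|_2\,ds$.

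At $s_j=\min I_j$ we switch from $T_{j-1}$ to $T_j$. This adds at most $\|\lambda_j(x)\|$ to the error, where $\lambda_j=(T_j-T_{j-1})\psi_{s_j}$. For $j=1$ we set $T_0\psi_0=\psi_0$, which is a constant map.

By (3), $\|\psi_{s_j}-T_j\psi_{s_j}\|_2=O(\sqrt\Delta)$. For $j\ge2$ the same bound holds with $T_{j-1}$. Indeed, for bounded weight $\psi_{s_j}\in\mathcal Q_{\sigma-\delta_{j-1}}$. For bounded depth, $\psi_{s_j}$ is one layer beyond that set, and we apply (6) once together with (3). Hence $\|\lambda_j\|_2=O(\sqrt\Delta)$.

For bounded depth the windows exhaust the circuit, and we take $\tilde\psi=T_J\psi_d$. For bounded weight a time $\delta_J$ remains. Omitting the evolution during that time changes the state by at most $n\delta_J\le\sqrt\Delta$. We define $\tilde\psi$ by applying the remaining input-independent unitaries to $T_J\psi_{\sigma-\delta_J}$. ∎

We now pass from states to risks. We may assume $\eta\le1$, since otherwise Theorems 1 and 2 are trivial. Put $m=\min\{1,e_1+e_2\}$. By Lemma 4, $\|m\|_2=O(\eta)$.

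With $M_+=(I+M)/2$ we have $f=2\|M_+^{1/2}\psi\|^2-1$. Define
$$
\tilde f=2\min\{1,\|M_+^{1/2}\tilde\psi\|\}^2-1,\qquad \Xi=\sup|R_e(\tilde f)-R_r(\tilde f)|,
$$
where suprema run over all circuits and observables. Then $|f-\tilde f|\le4m$.

The map $M_+^{1/2}\tilde\psi$ has $L^2$ norm $O(1)$, and its coordinates lie in a fixed space of dimension at most $N_c$. Lemma 2, contraction and symmetrization give $\mathbb E\,\Xi=O(\sqrt{N_c/N_r})$.

The loss is $4$-Lipschitz in the prediction, which gives the first inequality below. Two applications of $(a+b)^2\le2a^2+2b^2$ give the second:
$$
\Delta_r\le\Xi+16\sup(\mu m+\hat\mu m),\qquad
\Delta_r^0\le2\Xi+\sup(32\mu m^2+64\hat\mu m^2). \tag{7}
$$
It remains to bound the sample means of $m$ and $m^2$ uniformly over circuits.

### A.3 Proof of Theorem 1

Since $A_x$ is linear in $x$, the coordinates of $\lambda_j$ and of $L_j\psi_s$ lie in
$$
\mathcal V_j=\operatorname{span}\{1,\ a_c^{j-1},\ a_c^j,\ x_1a_c^j,\dots,x_na_c^j\},\qquad\dim\mathcal V_j\le(n+2)N_c+1 .
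$$
Apply Lemma 2 to each norm in $e_1+e_2$, and add the resulting inequalities using the bounds of Lemma 4. This gives
$$
\mathfrak R(\{e_1+e_2\})\le O(\sqrt\Delta)\sum_j\mathbb E\Lambda_{\mathcal V_j}=O\big(\eta\sqrt{nN_c/N_r}\big).
$$
Both $m$ and $m^2$ are $2$-Lipschitz functions of $e_1+e_2$. By contraction and symmetrization,
$$
\mathbb E\sup\hat\mu m^p=O\big(\eta^p+\eta\sqrt{nN_c/N_r}\big),\qquad p=1,2.
$$
Substitution into (7) proves both claims. ∎

### A.4 Proof of Theorem 2

We may assume $\omega\le1$. The argument of Section A.3, with spaces of dimension at most $2N_c+1$, gives $\mathbb E\sup\hat\mu\min\{1,e_1\}^2=O(\eta^2+\sqrt\omega)$. We turn to $e_2$.

Fix $j$, and let $u_1,\dots,u_r$ be an orthonormal basis of $\operatorname{span}\{a_c^j\}$ in $L^2(\mu)$, so that $r\le N_c$. For $\psi\in\mathcal Q_{d-\delta_j}$, expand
$$
T_j\psi(x)=\sum_iu_i(x)v_i,\qquad\sum_ca_c^j(x)U_c\psi(c)=\sum_iu_i(x)v_i'.
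$$
The second map equals $U_xT_j\psi-L_j\psi$. By (3), the stacked vector $v=(v_1,\dots,v_r,v_1',\dots,v_r')$ therefore has norm $O(1)$. Moreover $L_j\psi(x)=(C_x\otimes I)v$, where $I$ acts on the ancillas and
$$
C_x=\big(u_1(x)U_x,\dots,u_r(x)U_x,\,-u_1(x)I,\dots,-u_r(x)I\big),\qquad\mu\|C_x\|^2=2r .
$$
The matrix $\Sigma=\Delta I+\delta_j^2\,\mu(C_x^\dagger C_x)$ has size at most $2^{q+1}N_c$. By (3), $\langle v,(\Sigma\otimes I)v\rangle=O(\Delta)$.

Call $x$ good if $\|C_x\|^2\le2N_cd/(\delta_j\sqrt\omega)$ for every $j$. By Markov's inequality, the other inputs have mass at most $\sum_j\delta_j\sqrt\omega/d\le2\sqrt\omega$. The matrices
$$
Y_x=\mathbf 1_{\rm good}(x)\,\delta_j^2\,\Sigma^{-1/2}C_x^\dagger C_x\Sigma^{-1/2}
$$
satisfy $\mu Y\preceq I$ and $\|Y_x\|\le2N_cd\delta_j/(\Delta\sqrt\omega)$. The matrix Chernoff bound yields
$$
\mathbb E\sup_\psi\hat\mu\big(\mathbf 1_{\rm good}\,\delta_j^2\|L_j\psi\|^2\big)\le O(\Delta)\,\mathbb E\|\hat\mu Y\|=O\big(\Delta+\sqrt\omega\,\delta_j/d\big).
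$$

Window $j$ has at most $\delta_j$ layers, and the $\delta_j$ decrease geometrically. Minkowski's inequality gives
$$
\big(\mathbb E\sup\hat\mu(\mathbf 1_{\rm good}\,e_2^2)\big)^{1/2}\le\sum_jO\big(\sqrt\Delta+\omega^{1/4}\sqrt{\delta_j/d}\big)=O(\eta+\omega^{1/4}).
$$
Since $m^2\le2\min\{1,e_1\}^2+2\cdot\mathbf 1_{\rm good}\,e_2^2+(1-\mathbf 1_{\rm good})$, we obtain $\mathbb E\sup\hat\mu m^2=O(\eta^2+\sqrt\omega)$. Cauchy–Schwarz gives $\mathbb E\sup\hat\mu m=O(\eta+\omega^{1/4})$. Now apply (7). ∎

### A.5 Proof of Theorem 3

Let $P$ project onto $\operatorname{span}\{\phi(c)\}$, and put $g(x)=\|(I-P)\phi(x)\|^2$. By Lemma 1, $\mu g\le2\Delta$.

The operator $M'=PM+(I-P)MP$ has Hilbert–Schmidt norm at most $\sqrt{2N_c}$. Let $\tilde f(x)$ be $\langle\phi(x)|M'|\phi(x)\rangle$ clipped to $[-1,1]$. Since $M-M'=(I-P)M(I-P)$, we have $|f-\tilde f|\le g$.

Cauchy–Schwarz and contraction give $\mathfrak R(\{\tilde f\})\le\sqrt{2N_c/N_r}$. As $g$ does not depend on $M$,
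$$
\mathbb E\,\Delta_r\le O\big(\sqrt{N_c/N_r}\big)+4\mu g+4\,\mathbb E\hat\mu g=O\big(\sqrt{N_c/N_r}+\Delta\big).\qquad∎
$$

### A.6 Proof of Theorem 4

*The data.* Put $n'=n-b\ge n/2$, $\theta_0=\sqrt{\Delta/(12n')}$ and $\rho=\theta_0/\sigma$. The set $\mathcal S$ contains each point
$$
x=(u,\rho\zeta),\qquad u\in\{\pm1\}^b,\quad\zeta\in\{\pm1\}^{n'}\cup\{0\},
$$
once, with label $y=u_1$. Each $u$ defines a cluster with one center $(u,0)$ and $2^{n'}$ corners.

The centers cover $\mathcal S$ with radius $\rho\sqrt{n'}<1$. Any other choice of $N_c$ data points either misses a cluster or represents one by a single corner, and so has larger radius.

By (2), the second derivative of the loss in each coordinate is at most $24\sigma^2$ in absolute value. Replacing a zero coordinate by a random $\pm\rho$ changes the expected loss by at most $12\sigma^2\rho^2$. After $n'$ replacements the total change is at most $\Delta$. Hence the centers form a $\Delta$-coreset.

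*The circuits.* One layer of weight $\pi/4$ reads $u$ exactly, because the states $e^{\pm i\pi Z/4}|+\rangle$ are orthogonal. At least $\sigma/2$ of the cost remains. We spend it on a GHZ state of $n'$ qubits, with weights that depend on $u$ through controlled flips.

In this way we may choose, separately for each cluster, a vector $v\in[-\theta_0,\theta_0]^{n'}$ and one of the outputs $\pm\cos\langle v,\zeta\rangle$ and $\pm\sin\langle v,\zeta\rangle$.

*Part (a).* Suppose that a cluster receives $k$ samples $\zeta_1,\dots,\zeta_k$, all of them corners. We claim that, except with probability at most $10\sqrt{k/n'}$,
$$
\Big\|\sum_i\beta_i\zeta_i\Big\|_{\ell_1}\ge\frac{n'}2\|\beta\|\qquad\text{for all }\beta\in\mathbb R^k. \tag{8}
$$
By Khintchine's inequality, the left side has mean at least $n'\|\beta\|/\sqrt2$. Apply symmetrization and contraction over the $n'$ independent coordinates. They bound the expected largest shortfall below the mean, over $\|\beta\|\le1$, by $2\sqrt{n'k}$. Markov's inequality at level $n'/5$ proves the claim.

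Call a cluster good if its center is not sampled, $k\le\Delta n'/(48\pi^2)$, and (8) holds. Since $\mathbb Ek\le2c_0\Delta n'$, a cluster fails to be good with probability at most $c_0+96\pi^2c_0+10\sqrt{2c_0}\le1/4$.

In a good cluster, $\pi\sum_i\beta_i\le\theta_0\|\sum_i\beta_i\zeta_i\|_{\ell_1}$ for every $\beta$. By the separating hyperplane theorem, some $v\in[-\theta_0,\theta_0]^{n'}$ has $\langle v,\zeta_i\rangle=\pi$ for all $i$.

Output $-y\cos\langle v,\zeta\rangle$ on good clusters and $y$ on the others. Then $R_r(f)=0$, while every good center has loss $4$. Therefore $\mathbb ER_e(f)\ge\mathbb ER_c(f)-\Delta\ge3-1=2$.

*Part (b).* Comparing the losses of $f$ and $-f$ gives $\Delta_r\ge2\sup_f(\hat\mu-\mu)(yf)$.

First take $yf=\pm1$ on each cluster. If cluster $u$ receives $k_u$ samples, the supremum is at least $\sum_u|k_u/N_r-1/N_c|$. This sum is at least $1/2$ when $N_r\le N_c/2$, so assume $N_r>N_c/2$.

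Then $k_u$ is binomial with variance $s^2\ge N_r/(2N_c)\ge1/4$. Its fourth central moment is at most $3s^4+s^2\le7s^4$. Hölder's inequality gives $\mathbb E|k_u-\mathbb Ek_u|\ge s/\sqrt7$, and hence $\mathbb E\,\Delta_r=\Omega(\sqrt{N_c/N_r})$.

Next, consider a cluster that receives $k\ge1$ corner samples. Let $\chi$ be their coordinatewise majority, with ties broken by independent fair coins. For any one of these samples $\zeta$, the signs $\chi_j\zeta_j$ are independent over $j$. By Khintchine's inequality, their common mean is $\alpha\ge1/\sqrt{2k}$.

Put $\theta=\min\{\theta_0,1/(2n'\alpha)\}$ and choose $yf=\sin(\theta\langle\chi,\zeta\rangle)$ on this cluster. Choose $f=0$ on clusters without corner samples. By symmetry $\mu(yf)=0$, and sampled centers contribute zero. At each corner sample, conditionally on $k$,
$$
\mathbb E[yf]=\operatorname{Im}(\cos\theta+i\alpha\sin\theta)^{n'} .
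$$
This power has modulus at least $\cos^{n'}\theta\ge1/2$. Its argument $n'\arctan(\alpha\tan\theta)$ lies in $[n'\alpha\theta,2n'\alpha\theta]\subset[0,1]$. The expectation is therefore $\Omega(\min\{1,\sqrt{\Delta n/k}\})$.

A given sample is a corner with probability at least $2/3$. Conditionally on that event, its cluster has $\mathbb Ek\le1+N_r/N_c\le3N_r/N_c$, so $k\le6N_r/N_c$ with probability at least $1/2$. Thus $\mathbb E\,\Delta_r=\Omega(\min\{1,\sqrt{\Delta nN_c/N_r}\})$. The two lower bounds together prove (b). ∎

### A.7 Proof of Theorem 5

*The data.* An input is a pair $x=(u,B)$. The string $u$ is uniform in $\{0,1\}^b$ and is padded with zeros to length $q-1$. The set $B\subseteq\{0,1\}^{q-1}$ contains each string independently with probability $p=\lceil16d/\Delta\rceil^{-2}$. These probabilities are rational, so they describe a finite set $\mathcal S$ with repetitions.

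The label is $y=(-1)^{u_1}$, and the encoding is
$$
U_x|0,z\rangle=(-1)^{u\cdot z}|0,z\rangle,\qquad U_x|1,z\rangle=(-1)^{\mathbf 1[z\in B]}|1,z\rangle .
$$
It is Hermitian and fixes $|0,0\rangle$, so it is reversible.

For any fixed unit vector $\varphi$, we have $\mathbb E_B\|(U_{(u,B)}-U_{(u,\emptyset)})\varphi\|\le2\sqrt p$. The hybrid argument gives $\mathbb E_B\|\psi(u,B)-\psi(u,\emptyset)\|\le2d\sqrt p$ for every circuit of depth $d$. The loss is $8$-Lipschitz in the state. So the equally weighted points $(u,\emptyset)$ form a coreset with error at most $16d\sqrt p\le\Delta$.

*The sample.* Put $t=d-1$ and $r=\lfloor q/(4\log_2(1/p))\rfloor\ge1$. By the assumption on $N_r$ and Markov's inequality, a given $u$ receives $k\le rt^2$ samples with probability at least $7/8$. In that case, divide them into at most $t^2$ nonempty groups of size at most $r$.

Fix a group. A string $z$ belongs to the sets $B$ of that group, and to none of the other sets among the $k$ samples, with probability at least
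$$
p^r(1-p)^k\ge2^{-q/4}\,4^{-pk}\ge2^{-q/2}.
$$
These events are independent over $z$. Hence every group has such a string, except with probability at most $t^2\exp(-2^{q/2-1})\le1/8$.

With probability at least $3/4$, there is therefore a set $\mathcal Z_u$ of at most $t^2$ strings that meets each of the $k$ sampled sets exactly once.

*The circuit.* One upload between Hadamard transforms reads $u$ exactly. If no set $\mathcal Z_u$ was found, output $y$. Otherwise put $\theta=\pi/(4t)$ and prepare
$$
|\varphi\rangle=\sin\theta\sum_{z\in\mathcal Z_u}|1,z\rangle+\sqrt{1-|\mathcal Z_u|\sin^2\theta}\ |0,0\rangle .
$$
Apply $\big((2|\varphi\rangle\langle\varphi|-I)U_x\big)^t$ and measure $y(I-2|\varphi\rangle\langle\varphi|)$.

On a sampled input, each round rotates the state by $2\theta$. The final state is orthogonal to $\varphi$, so the output is $y$. On $(u,\emptyset)$ the state remains $\varphi$, so the output is $-y$. Hence $R_r(f)=0$ and $\mathbb ER_e(f)\ge4\cdot\frac34-\Delta\ge2$. ∎

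### A.8 Proof of Proposition 6

The coreset estimate in Section A.6 used only (2), which proves the first claim.

With probability at least $1-N_r2^{-n'}$, all sampled vectors $\zeta_i$ are corners. Write $x=(u,z)$, put $\beta=2\ln N_r$, and define
$$
s(z)=\frac1\beta\ln\sum_{i=1}^{N_r}\exp\Big(\frac{\beta\langle z,\zeta_i\rangle}{\rho n'}\Big).
$$
Then $s(0)=1/2$ and $s(\rho\zeta_i)\ge1$. Also $|\partial_js|\le1/(\rho n')$ and $|\partial_j^2s|\le\beta/(\rho n')^2$.

Fix a smooth function $h:\mathbb R\to[-1,1]$ that equals $-1$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set $f(u,z)=\sin(\pi u_1/2)\,h(s(z))$. Since $(\rho n')^2=\Delta n'/(12\sigma^2)$ and $1\le\beta\le2c_0\Delta n$, this function satisfies (2) when $c_0$ is small enough.

It outputs $y$ on every sample and $-y$ on every center. Thus $R_r(f)=0$ and $R_e(f)\ge4-\Delta\ge3$. ∎
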